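\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{A note on clustering after snapping to few centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common step in clustering, with or without privacy, is to snap the data to a small set of centers. We determine how many centers are needed if the snapped data must give, for every $k$-median or $k$-means solution, both a cost and an assignment of the points that are correct up to a factor $1\pm\epsilon$. For $k\ge2$, the answer is $\Theta(k\epsilon^{-d/2})$ in every fixed dimension $d\ge2$ and $k^{\Theta(1/\epsilon^{2})}$ in unrestricted dimension. The first bound halves the exponent in the usual $k\epsilon^{-d}\log n$ and removes the logarithm. It rests on a geometric fact: any set of points in the unit ball can be split into $m$ groups so that moving each group to its centroid changes the average of every convex $1$-Lipschitz function by $O(m^{-2/d})$.
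\end{abstract}

\section{Snapping in low dimensions}

This note is about the number of distinct locations to which a dataset can be moved without harming its clusterings. Nguyen \cite{Ngu20}, giving an alternative to the private algorithm of \cite{GKM20}, snaps $n$ points to $k'$ centers and releases a noisy count for each center. The large additive error of that algorithm comes from the size of $k'$. The snapping is harmless because the points move by a total of $O(\epsilon OPT_k)$, and in fixed dimension such a small movement takes $\Theta(k\epsilon^{-d}\log n)$ centers \cite{HM04,BFJ17}. We ask how many centers are needed if the snapping only has to be harmless, however far the points move.

A dataset $D$ is a finite multiset in $\mathbb{R}^d$, and a solution $S$ is a nonempty set of at most $k$ centers in $\mathbb{R}^d$. We write $\cost(D,S)=\sum_{p\in D}d(p,S)^z$, with $z=1$ for $k$-median and $z=2$ for $k$-means. All results hold for both objectives. The optimal cost is $OPT_k$, the center of $S$ nearest to $x$ is $c_S(x)$ (with a fixed rule for ties), and the centroid of a multiset $P$ is $\mu_P$.

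\begin{defn}
A \emph{snapping} of $D$ assigns a point $\pi(p)\in\mathbb{R}^d$ to each element $p$ of $D$. Its \emph{size} is the number of distinct values of $\pi$. It is \emph{$\epsilon$-faithful} if every solution $S$ satisfies
\begin{align}
|\cost(\pi(D),S)-\cost(D,S)|&\le\epsilon\cost(D,S),\label{eq:cost}\\
\sum_{p\in D}|p-c_S(\pi(p))|^z&\le(1+\epsilon)\cost(D,S).\label{eq:assign}
\end{align}
\end{defn}

Condition \eqref{eq:cost} says that the multiset $\pi(D)$ is a coreset. Condition \eqref{eq:assign} says that points snapped together can be served together. For $k$-median, both follow from the triangle inequality when the total movement is at most $\epsilon OPT_k/2$.

The closest earlier construction is that of Har-Peled and Kushal \cite{HK07}. They merge groups of points into their means and obtain \eqref{eq:cost} with $O(k^2\epsilon^{-d})$ groups for $k$-median and $O(k^3\epsilon^{-d-1})$ for $k$-means. We show that the right size is $\Theta(k\epsilon^{-d/2})$. The results are purely geometric: our snappings are not themselves private, they need not send a point to the nearest value of $\pi$, and we do not analyze running time. In this section, hidden constants depend only on $d$.

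The main step is the following claim. For a single convex function it follows from the approximation of convex bodies by polytopes \cite{Dud74,BI75}, which also underlies the exponent $d/2$ in nearest neighbor search for a fixed set $S$ \cite{AFM17}. Second-order bounds of this kind on the line appear in \cite{LMP19}. We need one partition that works for all convex functions. It turns out to be enough to approximate one of them, namely the function whose gradient transports the uniform distribution on a cube to the data.

\begin{claim}\label{cl:convex}
Let $R\subset\mathbb{R}^d$ be a dataset of diameter at most $s$ and let $\delta\in(0,1]$. There is a partition of $R$ into $O(\delta^{-d/2})$ groups $P$ such that every convex $L$-Lipschitz function $f$ on $\conv R$ satisfies
\[
J(f):=\sum_P\sum_{p\in P}\bigl(f(p)-f(\mu_P)\bigr)\le\delta|R|sL.
\]
\end{claim}

\begin{proof}
We may assume $s=L=1$ and $R\subset B(0,1)$. Let $t=\sqrt{\delta/(2d)}$ and let $Y$ be uniform in $Q=[0,1]^d$. By \cite{AHA98}, for distinct points $x_i$ and positive numbers $\nu_i$ with sum $1$, there are reals $b_i$ such that the part of $Q$ where $\langle x_i,y\rangle-b_i$ is the largest of these functions has volume $\nu_i$. Hence there is a maximum $\Psi$ of finitely many affine functions such that $X=\nabla\Psi(Y)$ is distributed as a uniformly random element of $R$.

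We first approximate $\Psi$ by Dudley's method. Among the points of $Q$ where $\Psi$ is differentiable, take a maximal family $y_1,\ldots,y_m$ for which the vectors $y_j+\nabla\Psi(y_j)$ are more than $t$ apart. These vectors have bounded norm, so $m=O(t^{-d})$. Let $\Psi'\le\Psi$ be the maximum of the affine functions tangent to $\Psi$ at the $y_j$. Each point of differentiability $y\in Q$ has a $j$ with $|y-y_j+\nabla\Psi(y)-\nabla\Psi(y_j)|\le t$. By convexity and $4\langle v,w\rangle\le|v+w|^2$,
\[
\Psi(y)-\Psi'(y)\le\Psi(y)-\Psi(y_j)-\langle\nabla\Psi(y_j),y-y_j\rangle\le\langle\nabla\Psi(y)-\nabla\Psi(y_j),y-y_j\rangle\le t^2.
\]
Thus $h=\Psi-\Psi'$ takes values in $[0,t^2]$ on $Q$. The variable $X'=\nabla\Psi'(Y)$ takes at most $m$ values.

Now fix $f$. Extend it to a convex $1$-Lipschitz function on $\mathbb{R}^d$ by $x\mapsto\min_{y\in\conv R}(f(y)+|x-y|)$, and choose a subgradient $u(x)$ at each $x$. Then $|u|\le1$ and $\langle u(x)-u(x'),x-x'\rangle\ge0$. For $\Phi\in\{\Psi,\Psi'\}$ and every nonnegative Lipschitz function $\varphi$ on $Q$, we have
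\begin{equation}\label{eq:parts}
\int_Q\langle u(\nabla\Phi),\nabla\varphi\rangle\le\int_{\partial Q}\varphi.
\end{equation}
To see this, apply the divergence theorem on each polytope in $Q$ where $\Phi$ is affine. On a facet between polytopes with gradients $x$ and $x'$, the outer normal of the first is $(x'-x)/|x'-x|$. The two integrands there add up to $\varphi\,\langle u(x)-u(x'),x'-x\rangle/|x'-x|\le0$. On $\partial Q$ the integrand is at most $\varphi$. This proves \eqref{eq:parts}.

Adding \eqref{eq:parts} for $(\Phi,\varphi)=(\Psi,h)$ and for $(\Phi,\varphi)=(\Psi',t^2-h)$ gives
\[
\mathbb{E}\langle u(X)-u(X'),X-X'\rangle\le2dt^2=\delta.
\]
(For quadratic $f$, this is the known stability of gradients of convex functions; see \cite{CCM10}.) Let $\bar X=\mathbb{E}[X\mid X']$. By convexity,
\[
f(X)\le f(X')+\langle u(X),X-X'\rangle,\qquad f(\bar X)\ge f(X')+\langle u(X'),\bar X-X'\rangle.
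\]
Since $\mathbb{E}\langle u(X'),\bar X\rangle=\mathbb{E}\langle u(X'),X\rangle$, we obtain $\mathbb{E}f(X)-\mathbb{E}f(\bar X)\le\delta$.

It remains to round this fractional partition. For $p\in R$, let $\alpha_{pj}$ be the probability that $X'$ takes its $j$-th value given $X=p$. Put $w_j=\sum_p\alpha_{pj}$ and $\bar x_j=\sum_p\alpha_{pj}p/w_j$, omitting any $j$ with $w_j=0$. We have shown that for every $f$,
\[
\sum_{p\in R}f(p)-\sum_jw_jf(\bar x_j)\le\delta|R|.
\]
Replace $\alpha$ by a vertex of the polytope of nonnegative matrices with row sums $1$ and the same $w_j$ and $\bar x_j$. A vertex has at most $|R|+(d+1)m$ nonzero entries, so at most $(d+1)m$ points are split between several columns. Make each split point a group by itself, and let $P_j=\{p:\alpha_{pj}=1\}$ be the other groups, ignoring empty ones. By Jensen's inequality, $w_jf(\bar x_j)\le|P_j|f(\mu_{P_j})+\sum_{p\text{ split}}\alpha_{pj}f(p)$. Summing over $j$ gives $J(f)\le\delta|R|$.
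\end{proof}

To get a multiplicative guarantee, we divide the data into cells. There may be about $k\log n$ of them, but part (c) below shows that a solution matters to few of them unless it is expensive. The proof uses the radii of Mettu and Plaxton \cite{MP03}, whose sum is bounded as in \cite{BCIS05}.

\begin{claim}\label{cl:cells}
Suppose $\Lambda=OPT_k/k>0$. There are a set $A$ of at most $2k$ \emph{anchors}, a range of consecutive powers of two for each anchor (its \emph{scales}), and a partition of $D$ into \emph{cells}. Each cell $R$ is labeled by a \emph{pair} $(a,s)$ of an anchor and one of its scales, and has weight $w(R)=|R|s^z$. The following hold.
\begin{enumerate}
\item[(a)] Each pair $(a,s)$ labels $O(1)$ cells. They lie in $B(a,9s)$ and have diameter at most $s/4$ and weight at most $16\Lambda$. The total weight of all cells is at most $18k\Lambda$.
\item[(b)] Call $x$ \emph{close} to a cell $R$ of scale $s$ if $d(x,\conv R)<s/2$. Every $x\in\mathbb{R}^d$ is close to $O(1)$ cells.
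\item[(c)] For a solution $S$, let $S(a,s)=\{c_S(x):x\in B(a,9s)\}$ and $\theta(a,s)=\max_{c\in S(a,s)}|c-a|/s$. The sum of $\theta(a,s)$ over all pairs is $O(\cost(D,S)/\Lambda)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $r(x)$ be the least $r>0$ with $r^z|D\cap B(x,r)|\ge\Lambda$, where balls are closed. The function $r$ is $1$-Lipschitz. Consider $p\in D$ and its nearest center $c$ in an optimal solution. The points with $r(p)\le3|p-c|$ contribute at most $9OPT_k$ to $\sum_pr(p)^z$. Any other $p$ lies in $B(c,r(c)/2)$ and has $r(p)\le3r(c)/2$. That ball holds fewer than $\Lambda(2/r(c))^z$ points, so these points contribute at most $9\Lambda$ per center. Hence $\sum_pr(p)^z\le18k\Lambda$.

Scan $D$ in order of increasing $r$, and make $a$ an anchor if $B(a,2r(a))$ is disjoint from the corresponding balls of the earlier anchors. Every $p\in D$ is then within $4r(p)$ of an anchor. If $d(a,S)>2r(a)$, the points in $B(a,r(a))$ pay at least $\Lambda(d(a,S)/2r(a))^z>\Lambda$ in $S$. For an optimal $S$ this happens for at most $k$ anchors, and by disjointness there are at most $k$ others. So $|A|\le2k$, and every solution $S$ satisfies
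\begin{equation}\label{eq:anchors}
\sum_{a\in A}\frac{d(a,S)}{r(a)}\le4k+\frac{2\cost(D,S)}{\Lambda}\le\frac{6\cost(D,S)}{\Lambda}.
\end{equation}

Given a finite set $T$, order it so that each point is farthest from the set of preceding points. Let $\rho_T(x)$ be the distance from $x$ to the preceding points, with $\rho_T=\infty$ for the first. The points of the prefix $T_s=\{x:\rho_T(x)\ge s\}$ are at least $s$ apart, and every point of $T$ is at distance less than $s$ from $T_s$. The scales of an anchor $a$ are the powers of two between $r(a)/11$ and $\rho_A(a)$, inclusive. In particular, a ball of radius $O(s)$ contains $O(1)$ anchors that have scale $s$.

For $p\in D$, let $s$ be the power of two with $s\le r(p)<2s$, and let $a$ be a nearest point of $A_s$. Then $|p-a|\le9s$ and $r(a)\le11s$, so $(a,s)$ is a pair. Split the points assigned to this pair into $O(1)$ cells of diameter at most $s/4$. Since $s/4<r(p)$, each cell satisfies $|R|(s/4)^z<\Lambda$. Together with the bound on $\sum_pr(p)^z$, this proves (a).

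If $x$ is close to a cell labeled $(a,s)$, it is within $3s/4$ of the points of that cell. Then $s/4\le r(x)\le3s$ and $|x-a|\le10s$. This leaves $O(1)$ pairs and proves (b).

For (c), the triangle inequality gives $|c-a|\le d(a,S)+18s$ for all $c\in S(a,s)$. Pairs with $s<d(a,S)$ therefore have $\theta(a,s)\le19d(a,S)/s$. For each anchor, these terms sum to $O(d(a,S)/r(a))$, and we apply \eqref{eq:anchors}.

For any other pair with $\theta(a,s)>0$, take $c\in S(a,s)$ with $|c-a|=\sigma:=s\theta(a,s)\le19s$. Let $T=A\cup S$. The set $T_{\sigma/3}$ has a point at distance less than $\sigma/3$ from $a$, and a different one at distance less than $\sigma/3$ from $c$. The later of the two, say $x$, satisfies $\sigma/3\le\rho_T(x)\le2\sigma$ and $|x-a|\le2\sigma$. Charge $\theta(a,s)\le3\rho_T(x)/s$ to $x$. A point $x$ is charged only at scales $s\ge\rho_T(x)/38$, and at each such scale only by the $O(1)$ anchors within $38s$ of it. Its total charge is thus $O(1)$. Since $|T|\le3k\le3\cost(D,S)/\Lambda$, this proves (c).
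\end{proof}

\begin{thm}\label{thm:low}
For fixed $d\ge2$, every $k\ge1$ and every $\epsilon\in(0,1/2]$, each dataset in $\mathbb{R}^d$ has an $\epsilon$-faithful snapping of size $O(k\epsilon^{-d/2})$.
\end{thm}

\begin{proof}
If $OPT_k=0$, take the identity. Otherwise let $\lambda=\epsilon\Lambda$. We partition $D$ into groups and snap each group $P$ to a point $\pi_P$. Most groups, with $a$ their anchor, will satisfy
\begin{equation}\label{eq:radial}
|P|\,|\pi_P-a|^z=\sum_{p\in P}|p-a|^z.
\end{equation}
\begin{enumerate}
\item Form the cells of Claim \ref{cl:cells}. Call a cell \emph{heavy} if its weight is at least $\lambda$, and \emph{light} otherwise.
\item Partition each heavy cell $R$ by Claim \ref{cl:convex} with $\delta=\lambda/w(R)$. If its anchor $a$ is close to $R$, let $\pi_P=\mu_P$. Otherwise let $\pi_P$ be the point on the ray from $a$ through $\mu_P$ that satisfies \eqref{eq:radial}.
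\item For each anchor, list its light cells in order of scale. Cut the list into consecutive blocks of weight in $[\lambda,2\lambda)$, allowing the last block to be lighter. Each block is one group, and $\pi_P$ is any point that satisfies \eqref{eq:radial}.
\end{enumerate}
A heavy cell yields $O((w(R)/\lambda)^{d/2})=O(\epsilon^{1-d/2}w(R)/\lambda)$ groups. So step 2 creates $O(k\epsilon^{-d/2})$ groups, and step 3 creates $O(k/\epsilon)$.

Fix a solution $S$ and put
\begin{equation}\label{eq:errors}
E_1=\cost(\pi(D),S)-\cost(D,S),\qquad E_2=\sum_{p\in D}|p-c_S(\pi(p))|^z-\cost(\pi(D),S).
\end{equation}
The sum $E_1+E_2$ is the excess cost in \eqref{eq:assign} and is nonnegative. It therefore suffices to bound $E_1$ and $E_2$ from above by $O(\epsilon)\cost(D,S)$, and then rescale $\epsilon$.

When working with an anchor $a$, write $g_c(x)=|x-c|^z-|x-a|^z$, $g=\min_{c\in S}g_c$ and $c_P=c_S(\pi_P)$. A group that satisfies \eqref{eq:radial} contributes
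\begin{equation}\label{eq:contrib}
\sum_{p\in P}\bigl(g(\pi_P)-g(p)\bigr)\ \text{ to }E_1,\qquad\sum_{p\in P}\bigl(g_{c_P}(p)-g_{c_P}(\pi_P)\bigr)\ \text{ to }E_2.
\end{equation}
On $B(a,9s)$, the minimum defining $g$ can be restricted to $S(a,s)$.

\emph{The groups of step 2.} Let $R$ be a heavy cell labeled $(a,s)$. Let $K=\conv R$ and $\theta=\theta(a,s)$, let $j$ be the number of points of $S\cup\{a\}$ close to $R$, and put $L=\theta+j$. We show that $R$ contributes at most $O(L\lambda)$ to each error.

By Claim \ref{cl:convex}, $J(f)\le M\lambda$ whenever $f$ is convex and $Ms^{z-1}$-Lipschitz on $K$. In particular $J(|\cdot-a|^z)\le18\lambda$. If $a$ is close to $R$, then \eqref{eq:radial} may fail, but using \eqref{eq:contrib} anyway changes the total by at most $18\lambda\le18L\lambda$. If $a$ is not close, then $s/2\le|\mu_P-a|\le|\pi_P-a|\le9s$ by Jensen's inequality, so $s^{z-1}|\pi_P-\mu_P|\le|\pi_P-a|^z-|\mu_P-a|^z$. In both cases $c_P\in S(a,s)$ and
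\begin{equation}\label{eq:shift}
s^{z-1}\sum_{P\subseteq R}|P|\,|\pi_P-\mu_P|\le18\lambda.
\end{equation}

We next find a convex function $G$ such that, for all $c\in S(a,s)$, the function $G-g_c$ is convex on $K$, and $G$ and $g_c$ are $O(Ls^{z-1})$-Lipschitz on $K$ and on each segment $[\mu_P,\pi_P]$.
\begin{itemize}
\item If $z=2$, then $g_c$ is affine with gradient of norm at most $2\theta s$. Take $G=0$.
\item If $z=1$ and $L\ge1/4$, take $G(x)=|x-a|^2/s+\sum_c|x-c|$, where the sum is over the centers close to $R$. For any other center, the Hessian of $|x-c|$ on $K$ is at most $(2/s)I$. Each $g_c$ is $2$-Lipschitz, and $G$ is $(18+j)$-Lipschitz on $B(a,9s)$.
\item If $z=1$ and $L<1/4$, then $j=0$. All points $x$ in question have $|x-a|\ge s/2$, while $|c-a|\le\theta s<s/4$. On the segment from $x-a$ to $x-c$, the second and third derivatives of the Euclidean norm are $O(1/s)$ and $O(1/s^2)$. Hence $g_c$ has gradient $O(\theta)$ and Hessian $O(\theta/s)$ at $x$. Take $G(x)=C\theta|x-a|^2/s$ for a large constant $C$.
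\end{itemize}
The function $G-g=\max_{c\in S(a,s)}(G-g_c)$ is convex on $K$, and $J(G)\ge0$. Therefore
\[
\sum_{P\subseteq R}\sum_{p\in P}\bigl(g(\mu_P)-g(p)\bigr)=J(G-g)-J(G)\le O(L\lambda).
\]
Jensen's inequality for $G-g_{c_P}$ on each group gives
\[
\sum_{P\subseteq R}\sum_{p\in P}\bigl(g_{c_P}(p)-g_{c_P}(\mu_P)\bigr)\le J(G)\le O(L\lambda).
\]
By \eqref{eq:shift}, replacing $\mu_P$ with $\pi_P$ changes each sum by $O(L\lambda)$. This is the desired bound for $R$. By Claim \ref{cl:cells}, the values of $L$ over all heavy cells add up to $O(\cost(D,S)/\Lambda+|S|+|A|)=O(\cost(D,S)/\Lambda)$.

\emph{The groups of step 3.} For both values of $z$ we have $|g_c(x)-g_c(a)|\le2|c-a|\,|x-a|^{z-1}$, with $0^0=1$. Hence, for every pair $(a,s)$,
\begin{equation}\label{eq:osc}
|g(x)-g(a)|\le18\,\theta(a,s)s^z\qquad\text{for all }x\in B(a,9s).
\end{equation}
For a block $P$ of total weight $w(P)$, let $s_P$ be the least power of two with $|P|s_P^z\ge w(P)$. It lies between the smallest and largest scales in the block, so $(a,s_P)$ is a pair. Also $|P|s_P^z\le8\lambda$, and the average of $|p-a|^z$ over $P$ is at most $(9s_P)^z$. Thus $\pi_P\in B(a,9s_P)$ and $c_P\in S(a,s_P)$. By \eqref{eq:contrib} and \eqref{eq:osc}, the block contributes at most
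\[
144\lambda\,\theta(a,s_P)+18\lambda\sum_{R\subseteq P}\theta(a,s_R)
\]
to $E_1$, where $s_R$ is the scale of the cell $R$. To $E_2$ it contributes at most
\[
2\theta(a,s_P)s_P\sum_{p\in P}\bigl(|p-a|^{z-1}+|\pi_P-a|^{z-1}\bigr)\le36\,\theta(a,s_P)|P|s_P^z\le288\lambda\,\theta(a,s_P),
\]
using Cauchy--Schwarz when $z=2$.

A block of $a$ with $s_P=s$ either contains one of the $O(1)$ cells labeled $(a,s)$, or is the only block of $a$ with scales on both sides of $s$. So each pair occurs $O(1)$ times in these bounds. By Claim \ref{cl:cells}(c), both kinds of groups contribute at most $O(\lambda\cost(D,S)/\Lambda)=O(\epsilon)\cost(D,S)$.
\end{proof}

The size is optimal up to a constant factor, even if only the assignments have to be preserved.

\begin{claim}\label{cl:lowlb}
For fixed $d$, every $k\ge2$ and every $\epsilon\in(0,1/2]$, there is a dataset in $\mathbb{R}^d$ for which any snapping that satisfies \eqref{eq:assign} has size $\Omega(k\epsilon^{-d/2})$.
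\end{claim}

\begin{proof}
Let $D$ consist of $b=\lfloor k/2\rfloor$ translates of the grid $\{1/N,2/N,\ldots,1\}^d$, with $N$ large. We use coordinates relative to each copy. For $i\in\{1,\ldots,d\}$ and $\tau\in[0,1]$, consider the solution that has the two centers $(\tau\pm1)e_i$ in every copy. Its cost is $O(|D|)$. Place the copies so far apart that \eqref{eq:assign} forces each point to be served by a center of its own copy. Then each group $P=\pi^{-1}(x)$ lies in one copy.

The squared distances from $p$ to the two centers of its copy are bounded and differ by $4|p_i-\tau|$. So using the farther center costs an extra $\Omega(|p_i-\tau|)$. All of $P$ uses one center, and its excess cost is at least a constant times
\[
\min\Bigl\{\sum_{p\in P}(p_i-\tau)_+,\ \sum_{p\in P}(\tau-p_i)_+\Bigr\}.
\]
The first sum is the smaller one exactly when $\tau$ exceeds the $i$-th coordinate $\mu_{P,i}$ of the centroid. The integral of the minimum over $\tau$ is therefore $\frac12\sum_{p\in P}(p_i-\mu_{P,i})^2$. Averaging \eqref{eq:assign} over $i$ and $\tau$ gives $\sum_P\sum_{p\in P}|p-\mu_P|^2=O(\epsilon|D|)$.

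Let $m$ be the number of groups and let $\rho=\frac13(b/2m)^{1/d}$. We may assume $m\le b\epsilon^{-d/2}$, and then $\rho N\ge1$ for $N$ large in terms of $\epsilon$. At most $m(3\rho N)^d=|D|/2$ points are within $\rho$ of the centroid of their group. Hence $\rho^2=O(\epsilon)$, which is the claimed bound on $m$.
\end{proof}

Keeping only \eqref{eq:cost} in Theorem \ref{thm:low} has the following by-product.

\begin{cor}
There are $k$-median and $k$-means coresets with integer weights of size $O(k/\epsilon)$ in $\mathbb{R}^2$ and $O(k\epsilon^{-3/2})$ in $\mathbb{R}^3$. Their points need not belong to the data.
\end{cor}

For comparison, sampling gives $k$-median coresets of size $\tilde O(k/\epsilon^2)$ in these dimensions \cite{FL11}. For $k\ge2$, weighted subsets of the data need size $\Omega(k/\epsilon)$ already on the line \cite{HHHW23}.

\section{Snapping in high dimensions}

We now remove the bound on the dimension, and hidden constants are absolute. After projecting to $O(\epsilon^{-2}\log k)$ dimensions, the algorithm of \cite{Ngu20} snaps to $k^{O(\epsilon^{-2}\log(1/\epsilon))}\log(n/\epsilon)$ centers. Without a projection, Feldman, Schmidt and Sohler \cite{FSS20} use $k^{O(\epsilon^{-2}\log(1/\epsilon))}$ groups for $k$-means. Cohen-Addad, Saulpic and Schwiegelshohn \cite{CSS23} obtain partition coresets with $k^{\epsilon^{-O(1)}}$ groups and one extra coordinate for both objectives. For faithful snapping, the right exponent is $\Theta(1/\epsilon^2)$.

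\begin{thm}\label{thm:high}
Let $k\ge2$ and $\epsilon\in(0,1/100]$. Every dataset, in any dimension, has an $\epsilon$-faithful snapping of size $k^{O(1/\epsilon^2)}$. There is a dataset in dimension $O(\epsilon^{-2}\log k)$ for which any snapping that satisfies \eqref{eq:assign} has size $k^{\Omega(1/\epsilon^2)}$.
\end{thm}

\begin{proof}
The upper bound uses the repeated refinement of \cite{FSS20} and two known results. First, there is a map $\phi$ from $\mathbb{R}^d$ to a Hilbert space $H$ with $\|\phi(x)-\phi(y)\|^2=|x-y|^z$ \cite{Sch37}. Second, every dataset in a Euclidean space has a nonnegatively weighted subset of at most $M=\mathrm{poly}(k/\epsilon)$ points that preserves the $k$-means cost of every solution up to a factor $1\pm\epsilon^2$ \cite{HV20}. The latter also holds in $H$, because $n$ points and $k$ centers span at most $n+k$ dimensions.

We identify points with their images under $\phi$, so that all costs become $k$-means costs in $H$. Let $v_j(P)$ be the optimal cost of $P$ with $j$ centers in $H$, and let $\mu_P$ now be the centroid in $H$.
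\begin{enumerate}
\item Start with the partition of $D$ into the clusters of an optimal solution.
\item While $\sum_P(v_1(P)-v_k(P))>\epsilon^2OPT_k$, replace every part $P$ by the clusters that attain $v_k(P)$.
\item In each part $P$, keep the $N=\lceil M/\epsilon^2\rceil$ points farthest from $\mu_P$, or all points if $|P|\le N$. Replace the other points by a weighted subset as above. Rescale its weights so that their sum is the number of replaced points, and round them up or down to integers with the same sum. This gives a multiset $P'$ with $|P'|=|P|$.
\item On each part, let $\pi$ be any bijection from $P$ to $P'$.
\end{enumerate}

In step 2, the sum $\sum_Pv_1(P)$ starts at most at $OPT_k$ and drops by more than $\epsilon^2OPT_k$ per round. There are at most $\epsilon^{-2}$ rounds, so $\pi$ has size at most $k^{1+1/\epsilon^2}(N+M)=k^{O(1/\epsilon^2)}$.

In step 3, letting a single center tend to infinity shows that the rescaling factor is $1+O(\epsilon^2)$. Let $T\subset H$ be any set of at most $k$ centers. A replaced point $q$ has $\|q-\mu_P\|^2\le v_1(P)/N$, and $d(\mu_P,T)^2\le2(\cost(P,T)+v_1(P))/|P|$. Hence $d(q,T)^2\le6(\cost(P,T)+v_1(P))/N$. Rounding changes at most $M$ weights by at most $1$ each, so for an absolute constant $C$,
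\begin{equation}\label{eq:part}
|\cost(P',T)-\cost(P,T)|\le C\epsilon^2\bigl(\cost(P,T)+v_1(P)\bigr).
\end{equation}
Summing over the parts gives $|E_1|=O(\epsilon^2)\cost(D,S)$ for every solution $S$, in the notation of \eqref{eq:errors}.

For step 4, we may assume $C\epsilon^2\le1$. Put $\gamma_P=v_1(P)-v_k(P)+4C\epsilon^2v_1(P)$, so that $\sum_P\gamma_P=O(\epsilon^2OPT_k)$. By \eqref{eq:part}, no $k$ centers improve on the single center $\mu_P$ by more than $\gamma_P$, either for $P$ or for $P'$. The vectors $u_p=c_S(\pi(p))-\mu_P$ for $p\in P$ take at most $k$ values. Trying the centers $\mu_P+\epsilon u_p$, and then the centers $\mu_P-\epsilon u_p$, gives
\[
2\Bigl|\sum_{p\in P}\langle p-\mu_P,u_p\rangle\Bigr|\le\frac{\gamma_P}{\epsilon}+\epsilon\sum_{p\in P}\|u_p\|^2.
\]
The same holds with $\pi(p)-\mu_P$ in place of $p-\mu_P$. Expanding the squares around $\mu_P$, we find that $P$ contributes to $E_2$ at most
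\[
v_1(P)-\cost(P',\{\mu_P\})+\frac{2\gamma_P}{\epsilon}+2\epsilon\sum_{p\in P}\|u_p\|^2.
\]
The first difference is at most $2C\epsilon^2v_1(P)$ by \eqref{eq:part}, and $\sum_p\|u_p\|^2\le2\cost(P',S)+2\cost(P',\{\mu_P\})$. Summing over the parts gives $E_2\le O(\epsilon)\cost(D,S)$. The upper bound follows after rescaling $\epsilon$.

For the lower bound, take unit vectors $y_1,\ldots,y_k$ in dimension $O(\log k)$ with pairwise inner products at most $1/2$. They exist by the usual packing argument. Let $\ell=\lfloor(50\epsilon)^{-2}\rfloor$, and let $D$ consist of the $k^\ell$ concatenations $(y_{i_1},\ldots,y_{i_\ell})/\sqrt\ell$. Let the solution $S_j$ consist of the vectors $y_1,\ldots,y_k$ placed in the $j$-th block of coordinates.

Each data point has squared distance $2-2/\sqrt\ell$ to the center of $S_j$ with index $i_j$, and at least $2-1/\sqrt\ell$ to the others. For either objective, a wrong center multiplies its cost by at least $1+1/(5\sqrt\ell)$. By \eqref{eq:assign}, the center $c_{S_j}(\pi(p))$ is wrong for at most a fraction $5\epsilon\sqrt\ell\le1/10$ of the points.

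Let $p$ be uniform in $D$, and write $\mathsf{H}$ for entropy in bits. Fano's inequality gives $\mathsf{H}(i_j\mid\pi(p))\le0.47+0.1\log_2k\le0.6\log_2k$. If $\pi$ has size $m$, then
\[
\ell\log_2k=\mathsf{H}(p)\le\mathsf{H}(\pi(p))+\sum_{j=1}^{\ell}\mathsf{H}(i_j\mid\pi(p))\le\log_2m+0.6\,\ell\log_2k.
\]
Hence $m\ge k^{0.4\ell}$.
\end{proof}

The lower bound also applies to the partition coresets of \cite{CSS23}. They preserve the cost of every assignment up to $1\pm\epsilon$, and their extra coordinate does not affect which center is nearest. Dropping that coordinate gives a snapping that satisfies \eqref{eq:assign} with $3\epsilon$ in place of $\epsilon$.

Finally, the hard dataset already lies in dimension $O(\epsilon^{-2}\log k)$. So no faithful snapping scheme for that dimension can lower the exponent of $k$ in the number of centers of \cite{Ngu20} by more than a factor $O(\log(1/\epsilon))$. This is a limit on snapping and does not bound the error of private algorithms that work by other means.

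\end{document}
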